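# Characterization of Bandregions for Sampling on Unions of Suitably Shifted Lattices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Behmard, Faridani and Walnut showed that a function can be recovered from its samples on a finite union of suitably shifted lattices if its Fourier transform vanishes outside a set $K$ with a particular nested structure. We characterize all sets $K$ of finite measure for which suitable shifts exist, for arbitrary lattices in a second countable locally compact abelian group. Call $K$ *free* if, for each nonzero trigonometric polynomial vanishing on the sampling set, the translations that move its frequencies into $K$ form a null set. Freeness is necessary for uniqueness for every choice of shifts, and sufficient for almost every choice.

In $\mathbb R^d$ we prove a second theorem, valid for all shifts. A compact set has a free neighborhood if and only if it admits a stable reconstruction formula built from finitely many modulations and Schwartz filters. We also give two geometric tests for freeness in $\mathbb R^d$. They show, for example, that a function whose spectrum lies in $N$ disjoint bounded intervals is determined by its samples on the $N$ Nyquist lattices of these intervals, for almost all shifts.

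*Key words and phrases:* nonperiodic sampling, multidimensional sampling, multiband signals, sets of uniqueness, locally compact abelian groups.

*2020 AMS Mathematics Subject Classification:* 94A20, 42C30, 43A25

## 1 Introduction

The samples of a function on a shifted lattice $x_0+H$ determine it if its Fourier transform vanishes outside a fundamental domain of the reciprocal lattice $H^\perp$ [12]. Unions of cosets of one lattice are also well understood, because the problem then splits into finite linear systems [10, 11, 13, 14]. For a union

$$M=(x_1+H_1)\cup\dots\cup(x_N+H_N)\tag{1}$$

of cosets of different lattices there is in general no such splitting. The group $H_1^\perp+\dots+H_N^\perp$ may be dense, so that aliasing can link one frequency to infinitely many others.

Behmard, Faridani and Walnut [2, Theorem 4.7], extending [1], proved a sampling theorem for the sets (1) when the bandregion $K$ is *admissible*. This requires fundamental domains $R_j$ of $H_j^\perp$ and nonzero $\eta_j\in H_j^\perp$ such that $K=K_N$, where $K_1=R_1$ and

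$$K_j=R_j\cup(\eta_j+K_{j-1}),\qquad K_{j-1}\subseteq\bigcup_{l\ge0}(l\eta_j+R_j),\qquad K_{j-1}\subset K_j. \tag{2}$$

The shifts must be such that $1-e^{2\pi i\langle z-x_j,\eta_j\rangle}$ has no zero $z$ on the first $j-1$ cosets. The reconstruction divides by these numbers, which can be arbitrarily small.

The other results known to us also assume special geometry. Walnut [26] treated cubes and rectangular lattices, and Lyubarskii and Rashkovskii [22] symmetric convex polygons. Unnikrishnan and Vetterli [24] found a necessary and sufficient condition for convex bandregions when each lattice causes aliasing in one direction only. Their condition forbids translates of a certain finite configuration, and it is the closest precursor of ours. Unnikrishnan and Prelee [23] gave sufficient conditions for two lattices with a common sublattice. Lee [19] and Lee and Walnut [20] combine Riesz bases when one piece of the bandregion can be translated into another. Weber [27] studied tight sampling on unions of lattices.

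In this paper we replace admissibility by a condition that cannot be weakened. It comes from a simple obstruction. Suppose that a nonzero trigonometric polynomial $P$, with frequencies in a finite set $S$, vanishes on $M$. If $\hat h$ vanishes outside $\{\xi:\xi+S\subseteq K\}$, then

$$f(x)=P(x)h(x)\tag{3}$$

has bandregion $K$ and vanishes on $M$. We call $K$ *free* if this construction never gives a nonzero function. We prove the following.

1. Let the group be second countable and let $K$ have finite measure. For almost all shifts, every function with bandregion $K$ that vanishes on $M$ is a limit of sums of products (3), so uniqueness holds exactly when $K$ is free. Moreover, some shifts give uniqueness if and only if $K$ is free for some shifts (Theorems 3.2 and 4.1).

2. Let $K\subset\mathbb R^d$ be compact and let the shifts be arbitrary. Then $K$ has a free neighborhood if and only if there is a reconstruction formula with finitely many modulations and Schwartz filters (Theorem 4.3). In particular, for the sets (1), uniqueness on a neighborhood of $K$ implies stable sampling on $K$. For general sampling sets this is false [17, 18].

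3. In $\mathbb R^d$, for almost all shifts, the nesting condition in (2) can be omitted, and the multiples of $\eta_j$ can be replaced by half of $H_j^\perp$ (Theorem 4.8). Free sets separated by a hyperplane can be combined with no further compatibility condition (Theorem 4.9). This gives uniqueness at minimal density for bandregions covered neither by [2] nor by periodic sampling on the lattices in question.

The exceptional null set of shifts in the first result and the margin in the second cannot be omitted (Example 3.1). We do not identify the null set, whereas [2] names explicit good shifts for admissible sets.

Some of our tools come from other fields. The dimension count in Theorem 3.2 is the one used to produce finitely supported eigenfunctions of operators on amenable structures [9, 21, 25], a phenomenon found for periodic operators by Kuchment [16]. The cutting step in Theorem 3.3 is that of the linear Garden of Eden theorem [4]. The determinant argument in §4 is adapted from multivariate polynomial interpolation [6, 7, 8].

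Section 2 fixes notation and collects elementary facts. Section 3 contains two structure theorems for the aliasing equations. The sampling theorems and examples follow in §4, and §5 describes the reconstruction.

## 2 Definitions and basic facts

Throughout, $G$ is a second countable locally compact abelian group, such as $\mathbb R^d$, $\mathbb T^d$, $\mathbb Z^d$ or a finite group. We write $e_\xi(x)=e^{2\pi i\langle x,\xi\rangle}$ for $x\in G$ and $\xi\in\widehat G$. The Haar measure $m$ on $\widehat G$ is normalized so that $f(x)=\int\hat f(\xi)e_\xi(x)\,d\xi$. The indicator function of a set $A$ is $\chi_A$.

For a Borel set $K\subseteq\widehat G$ of finite measure, $PW_K$ is the space of continuous $f\in L_2(G)$ with $\hat f=0$ a.e. outside $K$. These functions satisfy $\|f\|_\infty\le m(K)^{1/2}\|f\|_2$. A set is a *set of uniqueness* for $PW_K$ if no nonzero $f\in PW_K$ vanishes on it.

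A *lattice* is a discrete subgroup of $G$ whose annihilator is discrete. We fix lattices $H_1,\dots,H_N$, not necessarily distinct, and put

$$\Gamma_j=H_j^\perp,\qquad \Gamma=\Gamma_1+\dots+\Gamma_N.$$

All these groups are countable. Let $R_j$ be a Borel fundamental domain of $\Gamma_j$. The number $D_j=m(R_j)$ is the density of $H_j$.

A *shift vector* is a point $\mathbf x=(x_1,\dots,x_N)$ of the compact group $X=\prod_jG/H_j$. "Almost every $\mathbf x$" refers to Haar measure on $X$. We write $M_j=x_j+H_j$ and $M=M(\mathbf x)=\bigcup_jM_j$.

Let $\nu_j(\xi)$ be the number of points of $K$ in $\xi+\Gamma_j$. Since $\int_{R_j}\nu_j=m(K)$, it is finite a.e. After removing a null set from $K$, we may and do assume that every $\nu_j$ is finite everywhere.

Aliasing is described by the operators

$$T_ju(\xi)=T_j^{\mathbf x}u(\xi)=\sum_{\eta\in\Gamma_j}e_\eta(x_j)\,u(\xi+\eta).\tag{4}$$

They commute with translations. The function $e_\xi(x_j)T_ju(\xi)$ is $\Gamma_j$-periodic, so $T_ju=0$ amounts to one equation for each coset of $\Gamma_j$. We call $u:\widehat G\to\mathbb C$ a *solution* if all the sums (4) have finitely many nonzero terms and equal zero.

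**Lemma 2.1** *A function $f\in PW_K$ vanishes on $M_j$ if and only if $T_j\hat f=0$ a.e. A trigonometric polynomial $P=\sum_\xi u(\xi)e_\xi$ vanishes on $M$ if and only if $u$ is a solution.*

*Proof.* For $y\in H_j$,

$$f(x_j+y)=\int_{R_j}e_\xi(x_j)\,T_j\hat f(\xi)\,e_\xi(y)\,d\xi.\tag{5}$$

The samples are thus the Fourier coefficients of an integrable function on $\widehat G/\Gamma_j$, which proves the first statement. Similarly, $P(x_j+y)=\sum_{\xi\in R_j}e_\xi(x_j)T_ju(\xi)e_\xi(y)$, and distinct characters of $H_j$ are linearly independent. ∎

**Definition 2.2** For a finite set $S\subset\widehat G$ put $K[S]=\{\xi:\xi+S\subseteq K\}$.

1. $S$ is *dependent* for $M$ if a nonzero trigonometric polynomial with frequencies in $S$ vanishes on $M$. Otherwise it is *independent*.
2. $K$ is *free* for $M$ if $m(K[S])=0$ for every dependent set $S$.
3. An *elementary function* is a product $Ph$, where $P$ is a trigonometric polynomial that vanishes on $M$ and has frequencies in a finite nonempty set $S\subseteq\Gamma$, and $h\in PW_{K[S]}$.

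Elementary functions belong to $PW_K$ and vanish on $M$. By Lemma 2.1, independence is a rank condition on a finite matrix, and it is invariant under translation of $S$. The restriction of a solution to a coset of $\Gamma$ is again a solution. Hence every dependent set contains a translate of a dependent subset of $\Gamma$, and only these countably many sets need to be tested. An open set is free if and only if it contains no dependent set.

Let $\Omega$ be the compact dual of the discrete group $\Gamma$, with its Haar probability measure. Since $G/H_j$ is the dual of $\Gamma_j$, restriction of characters gives a continuous homomorphism $\Omega\to X$. We write $\mathbf x+\omega$ for the translate of $\mathbf x$ by the image of $\omega$. Passing from $\mathbf x$ to $\mathbf x+\omega$ multiplies $e_\eta(x_j)$ by $\omega(\eta)$. For $u$ supported in $\Gamma$ this gives

$$T_j^{\mathbf x}(\omega u)(\gamma)=\omega(\gamma)\,T_j^{\mathbf x+\omega}u(\gamma),\qquad\gamma\in\Gamma.\tag{6}$$

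Therefore $M(\mathbf x)$ and $M(\mathbf x+\omega)$ have the same dependent sets and the same free sets.

For a finite set $A\subset\widehat G$, let $\partial_KA$ be the set of $\xi\in A\cap K$ such that $\xi+\Gamma_j$ meets $K\setminus A$ for some $j$. Like every countable abelian group, $\Gamma$ has a Følner sequence. This is a sequence of finite nonempty sets $Q_n$ with $\#((Q_n+\gamma)\setminus Q_n)/\#Q_n\to0$ for each $\gamma\in\Gamma$.

**Lemma 2.3** *(a) If a solution $u$ vanishes outside $K$ and on $\partial_KA$, then $u\chi_A$ is a solution.*

*(b) Let $E(\xi)=\{\eta\in\bigcup_j\Gamma_j:\xi+\eta\in K\}$. For finite $Q\subseteq\Gamma$,*

$$\int_{\widehat G}\#\partial_K(\zeta+Q)\,d\zeta=\int_K\#\{q\in Q:q+E(\xi)\not\subseteq Q\}\,d\xi.\tag{7}$$

*For $Q=Q_n$ this quantity is $o(\#Q_n)$.*

*Proof.* Let $C$ be a coset of some $\Gamma_j$. If $C\cap K\subseteq A$, then $u\chi_A=u$ on $C$. Otherwise $C\cap K\cap A\subseteq\partial_KA$, and $u\chi_A=0$ on $C$. This proves (a).

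For (7), write the left side as a sum over $q\in Q$ and substitute $\xi=\zeta+q$. Each $E(\xi)$ is finite and $m(K)<\infty$, so the last claim follows by dominated convergence. ∎

## 3 Two structure theorems

We start with an example which shows what form the results must take.

**Example 3.1** Let $G=\mathbb R$, $H_1=\mathbb Z$ and $H_2=\frac1{\sqrt2}\mathbb Z$. Let $K$ be the open interval of length $1+\sqrt2$ centered at $0$. We shall see in Example 4.10 that $K$ is free for all shifts. Nevertheless,

$$f(x)=\frac{\sin(\pi x)\sin(\pi\sqrt2\,x)}{x}$$

belongs to $PW_K$ and vanishes on $H_1\cup H_2$. So exceptional shifts do occur.

Moreover, $H_1+H_2$ is dense, so every $M(\mathbf x)$ has translates $H_1\cup(r+H_2)$ with $r$ arbitrarily small. Since $\sum_{y\in H_2}|f(r+y)|^2\to0$ as $r\to0$, no shifts give stable sampling on the whole of $K$.

Our first theorem is a counterpart, for arbitrary bandregions, of the factorization in [2, Corollary 4.2].

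**Theorem 3.2** *Let $m(K)<\infty$. Call a shift vector $\mathbf x$ good if every $f\in PW_K$ that vanishes on $M(\mathbf x)$ is a limit, in $L_2(G)$ and uniformly, of finite sums of elementary functions for $M(\mathbf x)$. Then for every $\mathbf x$, the vector $\mathbf x+\omega$ is good for almost every $\omega\in\Omega$. Furthermore, almost every $\mathbf x\in X$ is good.*

*Proof.* Let $Z(\mathbf x)\subseteq L_2(K)$ consist of the Fourier transforms of those $f\in PW_K$ that vanish on $M(\mathbf x)$ and are orthogonal to all elementary functions. Then $\mathbf x$ is good if and only if $Z(\mathbf x)=\{0\}$. Let $\pi_{\mathbf x}$ be the orthogonal projection onto $Z(\mathbf x)$.

*Step 1: measurability.* If countably many vectors of a separable Hilbert space are Borel functions of a parameter, then so is the projection of a fixed vector onto their orthogonal complement. This follows from the Gram–Schmidt process. The space $Z(\mathbf x)$ is the orthogonal complement of two such families.

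- The first consists of the functions $\xi\mapsto\chi_K(\xi)\overline{e_\xi(x_j+y)}$, $y\in H_j$, with a Borel choice of representatives $x_j$.
- The second consists of the functions $\sum_{s\in S}u(s)g(\cdot-s)$. Here $S\subseteq\Gamma$ is finite and $g$ runs through a countable dense subset of $L_2(K[S])$. The vector $u$ runs through the projections of the unit vectors of $\mathbb C^S$ onto the space of solutions supported in $S$, which is the kernel of a matrix depending continuously on $\mathbf x$.

Hence $\mathbf x\mapsto\pi_{\mathbf x}g$ is Borel for each $g\in L_2(K)$, and the good vectors form a Borel set. The second assertion now follows from the first by Fubini's theorem on $X\times\Omega$. For the first, by separability, it suffices to fix $\mathbf x$ and $g$ and to show that

$$F_\omega:=\pi_{\mathbf x+\omega}\,g=0\quad\text{for almost every }\omega.$$

From now on, "solution" refers to this fixed $\mathbf x$.

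*Step 2: a discrete problem.* For $\zeta\in\widehat G$, let $V(\zeta)$ be the space of all $v\in\ell_2(\Gamma)$ such that

(i) $v(\gamma)=0$ whenever $\zeta+\gamma\notin K$;

(ii) $v$ is a solution;

(iii) $v$ is orthogonal to every finitely supported solution on $\Gamma$ that satisfies (i).

We claim that $V(\zeta)=\{0\}$ for almost every $\zeta$.

The space $V(\zeta)$ is the orthogonal complement of countably many finitely supported vectors that are Borel functions of $\zeta$. So the squared norm $p(\zeta)$ of the projection of the unit vector $\delta_0$ onto $V(\zeta)$ is a Borel function. Since $V(\zeta+\gamma)=\{v(\cdot+\gamma):v\in V(\zeta)\}$, the projection of $\delta_\gamma$ onto $V(\zeta)$ has squared norm $p(\zeta+\gamma)$.

Let $Q\subseteq\Gamma$ be finite, and compress the projection onto $V(\zeta)$ to $\ell_2(Q)$. The result is a positive contraction whose range lies in the space $V(\zeta)|_Q$ of restrictions to $Q$. Its trace is therefore at most $\dim V(\zeta)|_Q$.

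Suppose $v\in V(\zeta)$ vanishes on $\partial_K(\zeta+Q)-\zeta$. Then $v\chi_Q$ is a solution by Lemma 2.3(a), and (iii) gives $\|v\chi_Q\|^2=\langle v,v\chi_Q\rangle=0$. Consequently

$$\sum_{q\in Q}p(\zeta+q)\le\dim V(\zeta)|_Q\le\#\partial_K(\zeta+Q).$$

Take $Q=Q_n$, integrate over $\zeta$, and divide by $\#Q_n$. Lemma 2.3(b) gives $\int p=0$. Hence, for almost every $\zeta$, we have $p(\zeta+\gamma)=0$ for all $\gamma\in\Gamma$. This proves the claim.

*Step 3: Fourier expansion in the shifts.* Regard $F_\omega(\xi)$ as an element of $L_2(\Omega\times K)$, extended by zero for $\xi\notin K$. Put

$$a_\gamma(\xi)=\int_\Omega\omega(\gamma)F_\omega(\xi)\,d\omega,\qquad v_\zeta(\gamma)=a_\gamma(\zeta+\gamma).$$

By Parseval's identity on $\Omega$,

$$\int_{\widehat G}\|v_\zeta\|_{\ell_2}^2\,d\zeta=\sum_{\gamma\in\Gamma}\|a_\gamma\|_2^2=\int_\Omega\|F_\omega\|_2^2\,d\omega<\infty.\tag{8}$$

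We show that $v_\zeta\in V(\zeta)$ for almost every $\zeta$. Condition (i) is clear.

By Lemma 2.1,

$$\sum_{\eta\in\Gamma_j}\omega(\eta)e_\eta(x_j)F_\omega(\xi+\eta)=0\quad\text{a.e.}$$

This series converges absolutely in $L_1(\Omega\times R)$ for each translate $R$ of $R_j$, because $\|F_\omega\|_1\le m(K)^{1/2}\|g\|_2$. Multiply by $\omega(\gamma)$, integrate over $\omega$, and put $\xi=\zeta+\gamma$. This gives $\sum_\eta e_\eta(x_j)v_\zeta(\gamma+\eta)=0$ for almost every $\zeta$, which is (ii).

Now let $u$ be a solution supported in a finite set $S\subseteq\Gamma$. By (6), $\overline\omega u$ is a solution for $\mathbf x+\omega$. So $F_\omega$ is orthogonal to $\sum_s\overline{\omega(s)}u(s)\phi(\cdot-s)$ for every $\phi\in L_2(K[S])$. This means that

$$\sum_{s\in S}\overline{u(s)}\,\omega(s)F_\omega(\zeta+s)=0\quad\text{for a.e. }\zeta\in K[S].$$

Integration over $\omega$ gives $\langle v_\zeta,u\rangle=0$ for almost every $\zeta\in K[S]$. There are countably many $S$, and for each it suffices to let $u$ run through a finite basis. Hence (iii) holds for almost every $\zeta$.

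By Step 2, $v_\zeta=0$ a.e. By (8), $F_\omega=0$ for almost every $\omega$. ∎

The second theorem holds in $\mathbb R^d$ for every shift vector. It concerns completely arbitrary solutions, which need be neither measurable nor bounded. This generality is what will later give a finite formula. Let $B_\varepsilon$ be the open ball of radius $\varepsilon$ about $0$, and put $K^\varepsilon=K+B_\varepsilon$.

**Theorem 3.3** *Let $K\subset\mathbb R^d$ be compact and let $\varepsilon>0$. If some nonzero solution vanishes outside $K$, then $K^\varepsilon$ contains a dependent set.*

*More precisely, let $E$ be the finite set $(K^\varepsilon-K^\varepsilon)\cap\bigcup_j\Gamma_j$, and let $Q\subset\Gamma$ be a finite set with*

$$\frac{\#\{q\in Q:q+E\not\subseteq Q\}}{\#Q}<\frac{m(B_\varepsilon)}{m(K^\varepsilon)}.\tag{9}$$

*Then $(\zeta+Q)\cap K^\varepsilon$ is dependent for some $\zeta\in\mathbb R^d$.*

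*Proof.* Følner sets eventually satisfy (9), so it suffices to prove the second statement. Let $u$ be the given solution, and let $\Sigma$ be the closure of $\{u\ne0\}$. Choose $p\in\Sigma$ of maximal norm and put $\ell(\xi)=\langle p,\xi\rangle$. For $\xi\in\Sigma$ we have $|\xi-p|^2+2\ell(\xi-p)=|\xi|^2-|p|^2\le0$. Thus

$$\ell(\xi)<\ell(p)\quad\text{for }\xi\in\Sigma\setminus\{p\}.\tag{10}$$

Let $W$ be the linear span of the translates $u(\cdot-t)$, $t\in B_\varepsilon$. Its elements are solutions vanishing outside $K^\varepsilon$.

We claim that evaluations at distinct points of $p+B_\varepsilon$ are linearly independent on $W$. Otherwise there are distinct $s_1,\dots,s_k\in B_\varepsilon$ and nonzero numbers $c_i$ with

$$\sum_{i=1}^kc_i\,u(p+s_i-t)=0\quad\text{for all }t\in B_\varepsilon.$$

Number the points so that $\ell(s_1)$ is minimal. By (10), $p+s_i-s_1\notin\Sigma$ for $i>1$. Since $\Sigma$ is closed, all terms with $i>1$ vanish for $t$ near $s_1$. Then $u$ vanishes on a neighborhood of $p$, contrary to $p\in\Sigma$. This proves the claim.

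By (7) and (9),

$$\int\#\partial_{K^\varepsilon}(\zeta+Q)\,d\zeta<\#Q\cdot m(B_\varepsilon)=\int\#\big((\zeta+Q)\cap(p+B_\varepsilon)\big)\,d\zeta.$$

So some set $A=\zeta+Q$ has more points in $p+B_\varepsilon$ than in $\partial_{K^\varepsilon}A$. By the claim, $\dim W|_A>\#\partial_{K^\varepsilon}A$. Hence some $w\in W$ vanishes on $\partial_{K^\varepsilon}A$ but not on all of $A$. By Lemma 2.3(a), $w\chi_A$ is a nonzero solution supported in $A\cap K^\varepsilon$. ∎

## 4 Sampling theorems, examples and applications

We can now say exactly which bandregions may take the place of the admissible sets in [2, Theorem 4.7].

**Theorem 4.1** *Let $H_1,\dots,H_N$ be lattices in a second countable locally compact abelian group $G$, and let $K\subseteq\widehat G$ have finite measure.*

*(a) For every $\mathbf x$: if $M(\mathbf x)$ is a set of uniqueness for $PW_K$, then $K$ is free for $M(\mathbf x)$.*

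*(b) For almost every $\mathbf x$ the converse holds.*

*(c) For every $\mathbf x$: if $K$ is free for $M(\mathbf x)$, then $M(\mathbf x+\omega)$ is a set of uniqueness for $PW_K$ for almost every $\omega\in\Omega$.*

*In particular, the lattices can be shifted so that their union is a set of uniqueness for $PW_K$ if and only if $K$ is free for some shift vector.*

*Proof.* Suppose $P\ne0$ vanishes on $M$ and has frequencies in $S$, with $m(K[S])>0$. Choose $x$ with $P(x)\neq0$, and define $h$ by $\hat h(\xi)=\chi_{K[S]}(\xi)\overline{e_\xi(x)}$. Then $Ph\in PW_K$ vanishes on $M$ but not at $x$. This proves (a).

If $K$ is free, all elementary functions are zero. So (b) follows from Theorem 3.2, and (c) follows from Theorem 3.2 together with (6). ∎

Landau's density bound [18] concerns stable sampling, and it fails for general sets of uniqueness [17]. For unions of lattices, uniqueness is enough.

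**Corollary 4.2** *If $m(K)<\infty$ and $M$ is a set of uniqueness for $PW_K$, then $m(K)\le D_1+\dots+D_N$.*

*Proof.* The set $K$ is free, so $A=(\zeta+Q_n)\cap K$ is independent for almost every $\zeta$. The number $\#A$ of unknowns is then at most the number of equations, which is the sum over $j$ of the number of cosets of $\Gamma_j$ meeting $A$. Such a coset either contributes exactly $1$ to $\sum_{\xi\in A}1/\nu_j(\xi)$ or contains a point of $\partial_K(\zeta+Q_n)$. Hence

$$\#A\le\sum_{j=1}^N\sum_{\xi\in A}\frac1{\nu_j(\xi)}+N\,\#\partial_K(\zeta+Q_n).$$

Integrate over $\zeta$, divide by $\#Q_n$, and let $n\to\infty$. This gives $m(K)\le\sum_j\int_K1/\nu_j\le\sum_jD_j$. ∎

For the rest of this section $G=\mathbb R^d$. For compact $K$, let $\mathcal B_K$ be the space of bounded continuous functions whose distributional Fourier transform is supported in $K$. It contains $PW_K$.

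**Theorem 4.3** *Let $M=\bigcup_jM_j$ be any finite union of shifted lattices in $\mathbb R^d$, and let $K$ be compact. The following are equivalent.*

*(i) For some $\varepsilon>0$, no nonzero trigonometric polynomial with frequencies in $K^\varepsilon$ vanishes on $M$.*

*(ii) For some $\varepsilon>0$, $M$ is a set of uniqueness for $PW_{K^\varepsilon}$.*

*(iii) There is a constant $C$ with $\|f\|_\infty\le C\sup_{z\in M}|f(z)|$ for all $f\in\mathcal B_K$.*

*(iv) There are a finite set $\Lambda\subset\Gamma$ and Schwartz functions $\psi_{j,\gamma}$ such that*

$$f(x)=\sum_{j=1}^N\sum_{\gamma\in\Lambda}\sum_{z\in M_j}f(z)\,e^{-2\pi i\langle z,\gamma\rangle}\,\psi_{j,\gamma}(x-z),\qquad f\in\mathcal B_K.\tag{11}$$

*If they hold, then $\|f\|_p\le C'\,\|f|_M\|_{\ell_p(M)}$ for $f\in\mathcal B_K$ and $1\le p\le\infty$.*

*Proof.* (i) ⇒ (iv). Put $\delta=\varepsilon/3$, $K'=K+\overline{B_\delta}$ and $K''=K+\overline{B_{2\delta}}$. Then $(K'')^\delta=K^\varepsilon$. By Theorem 3.3, the only solution vanishing outside $K''$ is zero.

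Fix $\xi_0\in K'$ and let $A=K''\cap(\xi_0+\Gamma)$. Let $Y$ be the space of finite linear combinations of point evaluations on $A$. The algebraic dual of $Y$ is the space of all functions $u$ on $A$, which we extend by zero. Since $K''$ is bounded, the functionals $u\mapsto T_ju(\xi_0+\gamma)$, $\gamma\in\Gamma$, belong to $Y$. No nonzero $u$ annihilates all of them, so they span $Y$. In particular there is a finite sum

$$u(\xi_0)=\sum_{j,\gamma}c_{j,\gamma}\,T_ju(\xi_0+\gamma).\tag{12}$$

Both sides involve only values on $\xi_0+\Gamma$, so (12) holds for every $u$ vanishing outside $K''$.

If $u$ vanishes outside $K'$ and $|t|<\delta$, we may apply (12) to $u(\cdot+t)$. For such $u$, (12) therefore holds, with the same coefficients, when $\xi_0$ is replaced by any point of $\xi_0+B_\delta$. Cover $K'$ by finitely many of these balls and take a smooth partition of unity on $K'$ subordinate to them. We obtain a finite set $\Lambda\subset\Gamma$ and functions $b_{j,\gamma}\in C_c^\infty(\mathbb R^d)$ such that

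$$u(\xi)=\sum_{j=1}^N\sum_{\gamma\in\Lambda}b_{j,\gamma}(\xi)\,T_ju(\xi+\gamma),\qquad\xi\in\mathbb R^d,\tag{13}$$

for all $u$ vanishing outside $K'$.

If $u=\hat f$ is also smooth, the Poisson summation formula reads

$$D_j\,T_j\hat f(\xi)=\sum_{z\in M_j}f(z)\overline{e_\xi(z)}.$$

Inserting this in (13) and inverting the Fourier transform gives (11) with $\hat\psi_{j,\gamma}=b_{j,\gamma}/D_j$. For general $f\in\mathcal B_K$, choose $\phi$ with $\hat\phi\in C_c^\infty(B_1)$ and $\phi(0)=1$. Apply the formula to $f(x)\phi(\tau x)$, $0<\tau<\delta$, and let $\tau\to0$ using dominated convergence.

(iv) ⇒ (iii) and the last assertion. For a Schwartz function $\psi$, the map $c\mapsto\sum_{z\in M_j}c_z\psi(\cdot-z)$ is bounded from $\ell_p$ to $L_p$ for $p=1$ and $p=\infty$, and hence for all $p$ in between.

(i) ⇔ (ii). If (i) holds for $K$, it also holds for the closure of $K^{\varepsilon/2}$, and (11) for that set gives (ii). The converse is Theorem 4.1(a), since $K^\varepsilon$ is open.

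(iii) ⇒ (i). We use Beurling's method of limits of translates [3]. If (i) fails, there are trigonometric polynomials $P_n$ that vanish on $M$, have frequencies in $K^{1/n}$, and satisfy $\|P_n\|_\infty=1$. Choose $t_n$ with $|P_n(t_n)|\ge\frac12$. By Bernstein's inequality the $P_n$ have a common Lipschitz constant $\lambda$.

After passing to a subsequence, $P_n(\cdot+t_n)$ converges locally uniformly to some $f\in\mathcal B_K$ with $|f(0)|\ge\frac12$. By compactness of $X$ we may also assume that

$$M_j-t_n=y_j+r_{j,n}+H_j\quad\text{with }r_{j,n}\to0.$$

Then $f$ vanishes on $y_j+H_j$, so $|f(z-t_n)|\le\lambda|r_{j,n}|$ for all $z\in M_j$. For large $n$ the function $f(\cdot-t_n)$ violates (iii). ∎

**Remark 4.4** (a) Only finitely many rank computations are needed to obtain (11). Let $\gamma_1,\dots,\gamma_r$ be a basis of the free abelian group $\Gamma$. Let $L$ bound the absolute values of the coordinates of the points of $(K^\varepsilon-K^\varepsilon)\cap\bigcup_j\Gamma_j$. For $Q=\{\sum_ik_i\gamma_i:0\le k_i<n\}$, the left side of (9) is at most $2rL/n$. Fix

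$$n>2rL\,\frac{m(K^\varepsilon)}{m(B_{\varepsilon/3})}.$$

The proof of (i) ⇒ (iv) then uses only the independence of those subsets of $Q$ that have a translate in $K^\varepsilon$.

(b) By (6), the identity (13) holds for $\mathbf x+\omega$ with $\omega(\gamma)b_{j,\gamma}$ in place of $b_{j,\gamma}$. So the same filters serve for all the sets $M(\mathbf x+\omega)$, up to constant factors of modulus one.

We next show that in $\mathbb R^d$ freeness is essentially a property of the lattices alone.

**Definition 4.5** A shift vector $\mathbf x$ is *generic* if every finite set that is independent for some shift vector is independent for $\mathbf x$. A set $K$ is *free for $H_1,\dots,H_N$* if it is free for some $M(\mathbf x)$. For the empty family of lattices, free means null.

Choose a basis of each $\Gamma_j$. The $Nd$ numbers $e_\eta(x_j)$, with $\eta$ in the basis of $\Gamma_j$, are coordinates on the torus $X$. We call them the *phases* of $\mathbf x$.

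**Corollary 4.6** *(a) A shift vector whose phases are algebraically independent over $\mathbb Q$ is generic. In particular almost every $\mathbf x$ is generic. If the sum $\Gamma_1+\dots+\Gamma_N$ is direct, every $\mathbf x$ is generic.*

*(b) Let $K\subset\mathbb R^d$ have finite measure. If $K$ is free for $H_1,\dots,H_N$, then $M(\mathbf x)$ is a set of uniqueness for $PW_K$ for almost every $\mathbf x$. Moreover, for every generic $\mathbf x$, each compact subset of the interior of $K$ admits a formula (11). If $K$ is not free for $H_1,\dots,H_N$, then no shifts give uniqueness.*

*Proof.* By Lemma 2.1, a finite set is independent if and only if a certain matrix, whose entries are zeros and Laurent monomials in the phases, has full column rank. Its minors are Laurent polynomials with integer coefficients. A minor that is nonzero somewhere is therefore nonzero at algebraically independent phases. If the sum is direct, the map $\Omega\to X$ is onto, and (6) applies. This proves (a).

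A set that is free for some shift vector is free for every generic one, and so is its interior. Hence (b) follows from Theorems 4.1 and 4.3. ∎

It remains to recognize free sets. This is now a question about finite determinants, for which we use a non-cancellation argument from polynomial interpolation [6, 7, 8]. Write $\sigma(S)$ for the sum of the elements of $S$.

**Lemma 4.7** *Let $M^1,\dots,M^n\subseteq\mathbb R^d$. Let $S=S_1\cup\dots\cup S_n$ be a partition of a finite set, with $S_i$ independent for $M^i$. Assume that no other partition $(S_i')$ of $S$, with $S_i'$ independent for $M^i$, satisfies $\#S_i'=\#S_i$ and $\sigma(S_i')=\sigma(S_i)$ for all $i$. Then $S$ is independent for $\bigcup_i(t_i+M^i)$ for some $t_1,\dots,t_n$.*

*Proof.* Choose $Z_i\subseteq M^i$ with $\#Z_i=\#S_i$ and $\det(e_s(z))_{z\in Z_i,\,s\in S_i}\ne0$. Consider the square matrix with rows $(e_s(t_i+z))_{s\in S}$, where $z\in Z_i$ and $1\le i\le n$. By the Laplace expansion its determinant is

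$$\sum_{(S_i')}\pm\prod_{i=1}^n e_{\sigma(S_i')}(t_i)\,\det\big(e_s(z)\big)_{z\in Z_i,\,s\in S_i'},$$

where the sum runs over partitions with $\#S_i'=\#S_i$. In a nonzero term each $S_i'$ is independent for $M^i$. By hypothesis, the character $\prod_ie_{\sigma(S_i)}(t_i)$ occurs in exactly one nonzero term. So the determinant is not identically zero. ∎

Our first test removes one lattice at a time. By an *order* on $\Gamma_N$ we mean a translation invariant total order, for instance a lexicographic one.

**Theorem 4.8** *Let $K\subset\mathbb R^d$ have finite measure, let $\succ$ be an order on $\Gamma_N$, and put*

$$K^*=\{\xi\in K:\ \xi-\eta\in K\text{ for some }\eta\in\Gamma_N,\ \eta\succ0\}.$$

*If $K^*$ is free for $H_1,\dots,H_{N-1}$, then $K$ is free for $H_1,\dots,H_N$.*

*Proof.* Let $M^2$ be a union of shifts of $H_1,\dots,H_{N-1}$ for which $K^*$ is free, and let $M^1=H_N$. Let $S$ be a finite set with $m(K[S])>0$. Let $S_1$ consist of the least element of $S$ in each coset of $\Gamma_N$ that meets $S$, and put $S_2=S\setminus S_1$.

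The set $S_1$ is independent for $M^1$. Since $K[S]\subseteq K^*[S_2]$, the set $S_2$ is independent for $M^2$. Any other subset $S_1'\subseteq S$ of size $\#S_1$ that is independent for $M^1$ contains exactly one point from each of the same cosets. Hence $\sigma(S_1')-\sigma(S_1)\succ0$.

By Lemma 4.7, $S$ is independent for some shift vector, and so for every generic one. Thus $K$ is free for generic shifts. ∎

In particular, let $R$ be a fundamental domain of $\Gamma_N$ and let

$$K=R\cup K',\qquad K'\subseteq\bigcup_{\eta\succ0}(\eta+R).\tag{14}$$

Then $K^*\subseteq K'$, so $K$ is free as soon as $K'$ is free for the other lattices. At each stage of (2), choose an order with $\eta_j\succ0$. Since translates of free sets are free, induction shows that every admissible set in $\mathbb R^d$ is free, without any use of the nesting condition $K_{j-1}\subset K_j$. Condition (14) also allows translates of $R$ by half of $\Gamma_N$, where (2) allows only the multiples of one vector.

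The second test joins bandregions that have no arithmetic relation to each other.

**Theorem 4.9** *Let $\ell_1,\dots,\ell_n$ be distinct real affine functions on $\mathbb R^d$, and put*

$$C_i=\{\xi:\ell_i(\xi)>\ell_k(\xi)\text{ for all }k\ne i\}.$$

*Divide $H_1,\dots,H_N$ into $n$ families. If $m(K)<\infty$ and each $K\cap C_i$ is free for the $i$-th family, then $K$ is free for $H_1,\dots,H_N$.*

The $C_i$ may be, for example, the two sides of a hyperplane or the Voronoi cells of a finite set.

*Proof.* Let $M^i$ be a union of shifts of the $i$-th family for which $K\cap C_i$ is free. Let $S$ be a finite set with $m(K[S])>0$. The cells cover $\mathbb R^d$ up to a null set. So there is a partition $(S_i)$ of $S$ such that

$$\xi+S_i\subseteq K\cap C_i,\qquad i=1,\dots,n,$$

for all $\xi$ in a set of positive measure. Hence $S_i$ is independent for $M^i$.

Fix one such $\xi$. For a partition $(S_i')$ of $S$, the number $\sum_i\sum_{s\in S_i'}\ell_i(\xi+s)$ depends only on the $\#S_i'$ and the $\sigma(S_i')$. It is strictly larger for $(S_i)$ than for any other partition. By Lemma 4.7, $S$ is independent for some shift vector, and so for every generic one. ∎

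A subset of a fundamental domain of $\Gamma_j$ is free for $H_j$. So Corollary 4.6 applies to every union of such subsets, one for each lattice, that lie in different cells.

**Example 4.10** Let $K\subset\mathbb R$ be a union of disjoint intervals $I_1,\dots,I_N$, numbered from left to right, with arbitrary positions and finite lengths $a_1,\dots,a_N>0$. Let $H_j=a_j^{-1}\mathbb Z$. If $b_k$ is the right endpoint of $I_k$, the functions $\ell_i(\xi)=\sum_{k<i}(\xi-b_k)$ put the interior of $I_i$ into $C_i$. Thus $K$ is free for $H_1,\dots,H_N$.

For almost all shifts, $\bigcup_j(x_j+a_j^{-1}\mathbb Z)$ is therefore a set of uniqueness for $PW_K$. Its total density $\sum_jD_j=m(K)$ is minimal by Corollary 4.2. If the $a_j$ are linearly independent over $\mathbb Q$, then $K$ is free for all shifts. In that case every compact subset of its interior has a formula (11), even with no shifts at all. Repeated cutting by hyperplanes gives uniqueness at minimal density in the same way for any finite union of axis-parallel boxes in $\mathbb R^d$. (Stable sampling sets of minimal density for unions of intervals exist by [15], but that construction does not produce finite unions of lattices.)

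To be concrete, take $K=[0,\sqrt2)\cup[4,5)$, with reciprocal lattices $\sqrt2\,\mathbb Z$ and $\mathbb Z$. An admissible set meets the cosets of $\Gamma_N$ in arithmetic progressions with one fixed difference $\eta_N$; see [2, (8) and the proof of Corollary 4.2]. Here $K\cap\mathbb Z=\{0,1,4\}$, while cosets of $\sqrt2\,\mathbb Z$ meet $K$ both in pairs at distance $2\sqrt2$ and in pairs at distance $3\sqrt2$. So $K$ is not admissible for either numbering of these lattices.

Nor is any periodic set of density $m(K)$ a set of uniqueness for $PW_K$. If $k$ cosets of $c^{-1}\mathbb Z$ were one, almost every coset of $c\mathbb Z$ would meet $K$ in at most $k$ points, and hence in exactly $k$ points, as $kc=m(K)$. The left endpoints $0,4$ would then match the right endpoints $\sqrt2,5$ modulo $c$. This is impossible because $\sqrt2$ is irrational.

**Example 4.11** The separation in Theorem 4.9 cannot simply be dropped. Let $\Gamma_1=\mathbb Z$, $\Gamma_2=\sqrt2\,\mathbb Z$ and $J=[0,\frac1{10}]$. The sets $\{0,1+\sqrt2\}+J$ and $\{1,\sqrt2\}+J$ lie in fundamental domains of $\Gamma_1$ and $\Gamma_2$, respectively. Their union is not free for any shifts, because

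$$\big(1-e^{2\pi i(x-x_1)}\big)\big(1-e^{2\pi i\sqrt2(x-x_2)}\big)$$

vanishes on $M$ and has the frequencies $0,1,\sqrt2,1+\sqrt2$.

## 5 Reconstruction algorithms

Whenever uniqueness holds, in any of the groups considered here, $f$ can be recovered by Cimmino's method of averaged projections [5]. Define $\Pi_j$ on $PW_K$ by

$$\widehat{\Pi_jf}(\xi)=\frac{T_j\hat f(\xi)}{\nu_j(\xi)},\qquad\xi\in K.$$

By (5), $\Pi_jf$ is determined by the samples of $f$ on $M_j$. For $K=R_j$ it is the classical sampling series.

**Algorithm 5.1** Put $f_0=0$ and

$$f_{k+1}=f_k+\frac1N\sum_{j=1}^N\Pi_j(f-f_k),\qquad k\ge0.$$

**Proposition 5.2** *If $m(K)<\infty$ and $M$ is a set of uniqueness for $PW_K$, then $f_k\to f$ in $L_2(G)$ and uniformly, for every $f\in PW_K$.*

*Proof.* On each finite set $K\cap(\xi+\Gamma_j)$, the map $\hat f\mapsto\widehat{\Pi_jf}$ is the orthogonal projection onto the vector with entries $\overline{e_\eta(x_j)}$. So $\Pi_j$ is an orthogonal projection. By Lemma 2.1, its kernel consists of the functions vanishing on $M_j$. Hence $\Pi=\frac1N\sum_j\Pi_j$ is injective and $0\le\Pi\le I$. By the spectral theorem, $f-f_k=(I-\Pi)^kf\to0$. ∎

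In the setting of Theorem 4.3 no iteration is needed. At each of the finitely many centers $\xi_0$, one regards (12) as a linear system for the $c_{j,\gamma}$ and enlarges the set of allowed $\gamma$ until the system is solvable. The proof of the theorem shows that this process stops, although it gives no bound for the size of $\Lambda$. We close with a case that can be done by hand.

**Example 5.3** Let $a=\sqrt2$, $M_1=\mathbb Z$ and $M_2=a^{-1}\mathbb Z$. The recursion of [2] is not available, since it would divide by zero at the common point $0$. For every $u$ vanishing outside $[0,2)$, substitution in (4) shows that

$$u(\xi)=\begin{cases}T_1u(\xi)-T_2u(\xi+1),&0\le\xi<a-1,\\ T_2u(\xi)-T_1u(\xi+a)+T_2u(\xi+a-1),&a-1\le\xi<2-a,\\ T_2u(\xi),&2-a\le\xi<a,\\ T_2u(\xi)-T_1u(\xi-a)+T_2u(\xi-a+1),&a\le\xi<3-a,\\ T_1u(\xi)-T_2u(\xi-1),&3-a\le\xi<2.\end{cases}$$

If $u$ vanishes outside a fixed compact subset of $(0,2)$, each line remains valid on a slightly larger interval. A smooth partition of unity then gives (13), and with it the sampling formula (11).
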